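\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\BB}{\mathcal B}
\newcommand{\TT}{\mathcal T}
\newcommand{\PP}{\mathcal P}
\newcommand{\GG}{\mathcal G}
\newcommand{\ee}{\mathrm e}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\sg}{\mathsf g}
\newcommand{\su}{\mathsf u}
\newcommand{\sw}{\mathsf w}
\newcommand{\drec}{d_{\mathrm{rec}}}
\newcommand{\ddet}{d_{\mathrm{det}}}
\newcommand{\dks}{d_{\mathrm{KS}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\per}{per}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
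\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{conj}[thm]{Conjecture}
\newtheorem{question}[thm]{Question}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{Detection and Tree Reconstruction Have the Same Threshold\\ Only at the Kesten--Stigum Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mossel, Sly and Sohn showed that communities in a sparse block model cannot be detected when the associated broadcast process on a tree has nonreconstruction. We ask how much is lost in passing to the tree.

We prove that in every block model with uninformative degrees, assortative or not, the detection threshold is strictly larger than the reconstruction threshold, unless the latter is the Kesten--Stigum bound.

We then show that the tree does not even decide whether this bound is sharp for detection. For four symmetric disassortative communities with geometric degrees, there is an interval of parameters where the bound is sharp for the graph but not for the tree. There the continuous transition at the bound is followed by a discontinuous one. The same model disproves a conjecture of Ricci-Tersenghi, Semerjian and Zdeborov\'a, by which sharpness for four communities is decided by three moments of the offspring distribution.

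The proofs rest on a monotonicity property of the Bethe functional that holds for every reversible channel, and on a fifth order expansion of this functional.
\end{abstract}

\section{Introduction}

This paper compares two thresholds: that of detection in a sparse block model, and that of reconstruction on its local limit. We allow vertex weights, as in \cite{KN}, so that the offspring distribution of the limit need not be Poisson.

\begin{defn}(\textit{The block model})
Let $\pi$ be a positive probability vector on $[q]$. Let $\psi$ be a symmetric nonnegative matrix with $\sum_j\pi_j\psi(i,j)=1$ for all $i$. Let $\theta>0$ be a random variable with all moments finite, scaled so that $\E\theta^2=\E\theta=:\vartheta$. Each vertex $u\in[n]$ independently receives a label $\sigma_u\sim\pi$ and a weight $\theta_u\sim\theta$. Each pair $u<v$ is then joined by an independent Poisson number of edges with mean
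\[
d\,\theta_u\theta_v\,\psi(\sigma_u,\sigma_v)/(n\vartheta).
\]
The observation $G$ consists of the graph and the weights. \emph{Detection is possible} if there are a randomized estimator $\hat\sigma(G)\in[q]^n$ and labels $i,j$ with
\[
\limsup_{n\to\infty}\E\Big|\frac1n\sum_u\one(\hat\sigma_u=i)\big(\one(\sigma_u=j)-\pi_j\big)\Big|>0 .
\]
\end{defn}

The condition on $\psi$ says that degrees carry no information about labels. When $\theta\equiv1$, merging multiple edges gives the usual block model up to total variation distance $o(1)$, so our impossibility results apply to that model.

\begin{defn}(\textit{The broadcast model})
Let $W$ be the size-biased version of $\theta$, so that $\E W=1$. On a Galton--Watson tree with offspring distribution $\Poi(dW)$, draw the root label from $\pi$ and propagate it with the transition matrix $K(i,j)=\pi_j\psi(i,j)$. There is \emph{reconstruction} if the posterior of the root label, given the tree and the labels at depth $k$, does not converge to $\pi$ in probability as $k\to\infty$.
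\end{defn}

Both properties are monotone in $d$. Fixing $\pi,\psi,\theta$, we write $\ddet$ and $\drec$ for their thresholds. Let $\la$ be a nontrivial eigenvalue of $K$ of largest modulus, and assume $\la\ne0$. The \emph{Kesten--Stigum} (KS) bound is $\dks=\la^{-2}$. The \emph{symmetric model} has uniform $\pi$ and $\psi(i,j)=1+\la(q\delta_{ij}-1)$, where $-\frac1{q-1}\le\la<1$.

For the symmetric model with $\theta\equiv1$, Mossel, Sly and Sohn \cite[Theorem 2.1]{MSS} proved
\begin{equation}\label{eq:mss}
\drec\le\ddet ,
\end{equation}
extending the case $q=2$ of \cite{MNS}. See \cite{CEJKK} for $\la<0$, and \cite{GLM} for two communities with weights. Since $\ddet\le\dks$ when $\theta\equiv1$ \cite{AS}, inequality \eqref{eq:mss} determines $\ddet$ whenever $\drec=\dks$. This holds for $q=3,4$ at large degree \cite{MSS}. Recent preprints establish it at all degrees for $q=3$ \cite{O3}, and for $q=4$ with $\la>0$ \cite{O4}.

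For $q\ge5$ the KS bound is not sharp on the tree \cite{Sly11,MSS}, and \cite{MSS} takes this as evidence that it is not sharp for the graph. Two questions arise.

\begin{question}\label{q}\leavevmode
\begin{enumerate}
\item[I.] For which block models is \eqref{eq:mss} an equality?
\item[II.] If the KS bound is not sharp for the tree, must it fail to be sharp for the graph?
\end{enumerate}
\end{question}

Numerical solutions of the cavity equations give $\drec<\ddet$ in examples \cite{DKMZ,RSZ}. As far as we know, proofs of a strict inequality have required regimes where both thresholds can be estimated. An example is proper colorings with $q$ large, where $\drec\sim q\log q$ \cite{Sly09} and $\ddet\sim2q\log q$ \cite{BMNN}.

\subsection{Main results for the block model}

Our first theorem answers part I. It places no restriction on $q$, on the community sizes or on the signs of the eigenvalues, and it allows hard constraints.

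\begin{thm}\label{thm:strict}
In every block model, $\drec\le\ddet$. If $\drec<\dks$, then $\drec<\ddet$.
\end{thm}

Thus, when $\theta\equiv1$, equality holds in \eqref{eq:mss} if and only if both sides equal $\dks$.

\begin{cor}\label{cor:potts}
In the symmetric model with $\theta\equiv1$, we have $\drec<\ddet$ for every $q\ge5$ and every $\la\neq0$. The same holds for $q=4$ and $-\frac13\le\la<-7/(18+\sqrt{226})$.
\end{cor}

For $\la<0$, $\ddet$ is the condensation threshold \cite{CKPZ}. So the corollary separates reconstruction from condensation for proper $q$-colorings, for every $q\ge4$.

The answer to part II is no, already for four symmetric communities. For $\la\in(-\frac13,0]$ put $s=\frac{\la}{1-\la}$, $t=\frac{\la^2}{1-\la^2}$ and $\beta_j=\E W^j$, and define
\begin{align*}
b(\la)&=\tfrac73\beta_3+\beta_2^2(12s-5t),\\
c(\la)&=9\beta_4+\beta_2\beta_3(70s+20t)+\beta_2^3(45s^2+120st-30t^2).
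\end{align*}
The function $b$ is strictly increasing. Up to a negative factor, it is the third order coefficient of the magnetization recursion found in \cite{RSZ,MSS}. The function $c$ is the coefficient at the next order.

Let $n\vartheta F_n(d)$ be the relative entropy of $G$ with respect to the null model $\psi\equiv1$. The derivative $F_n'$ measures the two point correlation of the labels given $G$; see \eqref{eq:deriv}. In the symmetric model with $\la<0$ we will show that $F_n$ converges to a convex function $F$.

\begin{thm}\label{thm:four}
Consider the symmetric model with $q=4$. Suppose that $b(\la^\star)=0$ and $c(\la^\star)>0$ for some $\la^\star\in(-\frac13,0)$. Then there are $\la^\star<\la_1\le\la_2<\la_3\le\la_4<0$ with the following properties.
\begin{enumerate}
\item[(i)] For $\la\in[\la^\star,\la_1)$, we have $\drec<\ddet<\dks$.
\item[(ii)] For $\la\in(\la_2,\la_3)$, we have $\drec<\ddet=\dks$. Moreover $F$ is differentiable at $\dks$, and $F'$ jumps at some $d>\dks$.
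\item[(iii)] For $\la\in(\la_4,0)$, we have $\drec=\ddet=\dks$.
\end{enumerate}
\end{thm}

The hypothesis holds for exponential weights, which make the degrees asymptotically geometric. In that case $(\beta_2,\beta_3,\beta_4)=(\frac32,3,\frac{15}2)$. At $\la^\star=-\frac27$ we have $s=-\frac29$ and $t=\frac4{45}$, so
\begin{equation}\label{eq:example}
b(\la^\star)=7-7=0,\qquad c(\la^\star)=\tfrac{135}2-62-\tfrac{13}{10}=\tfrac{21}5 .
\end{equation}
By continuity it also holds for exponential weights truncated at a large level and rescaled.

The ordering of transitions in (ii) is one of the abstract scenarios listed in \cite{RSZ}. For four symmetric communities, however, that paper predicts a different picture, which we now recall.

\subsection{Main results for the broadcast model}

Let $X_d$ be a family of offspring variables with $\E X_d=d$. Define
\[
d^\star=\inf\Big\{d>1:\ \frac{36\sqrt d-21}{7d(d-1)}\le\frac{\E[X_d(X_d-1)(X_d-2)]}{(\E[X_d(X_d-1)])^2}\Big\}.
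\]
Assume that $\sup_{d>1}\E e^{rX_d/d}<\infty$ for all $r$. Then for $q=4$, $\la<0$ and $d<d^\star$, the KS bound is not sharp \cite[Theorem 1.13]{MSS}. The converse is predicted in \cite{RSZ} and posed as an open problem in \cite{MSS}.

\begin{conj}\label{conj}
For $q=4$ and $d>d^\star$, there is nonreconstruction whenever $\la<0$ and $d\la^2<1$.
\end{conj}

For $X_d\sim\Poi(dW)$ the inequality defining $d^\star$ reads $b(-d^{-1/2})\ge0$, so $d^\star=(\la^\star)^{-2}$.

\begin{thm}\label{thm:tree}
Let $X_d\sim\Poi(dW)$ and assume the hypothesis of Theorem \ref{thm:four}. There is $\delta>0$ such that for every $d\in[d^\star,d^\star+\delta)$ there is reconstruction at some $\la<0$ with $d\la^2<1$. In particular, Conjecture \ref{conj} is false.
\end{thm}

For exponential weights, $X_d$ is negative binomial and $d^\star=49/4$. The truncated version also satisfies the tail assumption above.

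\medskip
\noindent\emph{Open Problems.}
\begin{itemize}
\item For Poisson offspring $c(\la^\star)\approx-1.98$, so our counterexample does not apply. Does Conjecture \ref{conj} hold in this case?
\item Our intervals come from compactness and are not explicit. Can one take $\la_1=\la_2$ and $\la_3=\la_4$?
\item How small can $\ddet-\drec$ be in terms of $\dks-\drec$?
\end{itemize}

\section{Proof overview}

We first reduce detection to a question about a functional on the tree. We then describe how this functional is analyzed.

\subsection{From the block model to the Bethe functional}

Let $H$ be the space of functions on $[q]$ with $\pi$-mean zero, with the inner product of $L^2(\pi)$. We encode a posterior $p$ by $m=p/\pi-1$, which lies in $\Delta=\{m\in H:m\ge-1\}$. The vector encoding the point mass at $i$ is denoted $\phi_i$. The matrix $K$ maps $\Delta$ into itself, and is self-adjoint on $H$ with norm $|\la|$.

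An observation of a label is described by the law of its posterior. These laws form the compact convex set $\PP$ of mean zero probability measures on $\Delta$. By Bayes' rule, conditionally independent observations combine as
\begin{equation}\label{eq:star}
m\star\xi=\frac{(1+m)(1+\xi)}{1+\ip m\xi}-1,\qquad
(\nu\star\nu')(f)=\iint(1+\ip m\xi)\,f(m\star\xi)\,\nu(\dd m)\nu'(\dd\xi).
\end{equation}
The integrand is set to $0$ where $1+\ip m\xi=0$, and is then continuous for continuous $f$. The product is commutative and associative, with unit $\delta_0$.

Let $K\nu$ be the law of $Km$, and let $\ee_\tau(\nu)=\sum_k\P(\Poi(\tau)=k)\,\nu^{\star k}$. One level of the tree acts by
\[
\TT_d\nu=\E\,\ee_{dW}(K\nu)=\sum_kp_k(K\nu)^{\star k},\qquad p_k=\P(\Poi(dW)=k).
\]
Let $\Fix(d)$ be the set of fixed points of $\TT_d$ in $\PP$. It contains the \emph{trivial} fixed point $\delta_0$.

Write $\nu'\preceq\nu$ if $\nu'(f)\le\nu(f)$ for all continuous convex $f$. By Strassen's theorem, this holds exactly when there is a coupling with $\E[m\mid m']=m'$. The order is closed, with least element $\delta_0$ and greatest element $\nu_{\max}=\sum_i\pi_i\delta_{\phi_i}$. It is preserved by mixtures and by $K$. It is also preserved by $\star$, because the integrand in \eqref{eq:star} is convex in $m$ when $f$ is convex. Hence $\TT_d\nu$ is increasing in both $\nu$ and $d$.

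The laws $\TT_d^k\nu_{\max}$ therefore decrease to the largest fixed point. So there is reconstruction if and only if $\Fix(d)\ne\{\delta_0\}$.

With $h(z)=(1+z)\log(1+z)$, define the symmetric bilinear forms
\[
\Lambda(\nu,\nu')=\iint h(\ip m\xi)\,\nu(\dd m)\nu'(\dd\xi),\qquad J(\nu,\nu')=\Lambda(\nu,K\nu').
\]
The \emph{Bethe functional} is
\begin{equation}\label{eq:bethe}
\BB_d(\nu)=\int_0^dJ(\TT_\tau\nu,\nu)\,\dd\tau-\frac d2J(\nu,\nu).
\end{equation}
Both $\TT$ and $\BB$ are jointly continuous in $(\nu,d,\psi)$, and $\BB_d(\delta_0)=0$.

\begin{prop}\label{prop:sbm}\leavevmode
\begin{enumerate}
\item[(a)] In every block model, if $\BB_d\le0$ on $\Fix(d)$, then $\ddet\ge d$.
\item[(b)] In the symmetric model with $\la<0$, we have $F_n(d)\to F(d)=\max_\PP\BB_d$. The function $F$ is convex and nondecreasing, and $\ddet=\inf\{d:F(d)>0\}$.
\end{enumerate}
\end{prop}

The method behind this proposition is not new. Part (b) for $\theta\equiv1$ is due to \cite{CKPZ}; see \cite{CHLMPP} for prescribed degrees. Fixed points are used for two assortative communities in \cite{DM}. Since we need weights and general $\psi$, we give a proof in Section \ref{s:sbm}.

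\subsection{Analysis of the Bethe functional on the tree}

To prove Theorem \ref{thm:strict} we show that at $\drec$ every nontrivial fixed point has $\BB<0$. For a general channel, $J$ is not positive definite, and fixed points need not be maxima of $\BB$. However, $J$ is nonnegative on differences of ordered laws, where it is a conditional mutual information. This gives the following.

\begin{prop}\label{prop:descent}
If $d>0$ and $\TT_d\nu\preceq\nu$, then $\BB_d(\TT_d\nu)\ge\BB_d(\nu)$. The inequality is strict unless $K\TT_d\nu=K\nu$.
\end{prop}

For binary symmetric channels, monotonicity of this kind is used in the theory of spatially coupled codes \cite{KYMP}. We start from a fixed point at $\drec$ and lower the degree slightly. Its iterates then fall to $\delta_0$. On the way they cross a region where $\TT$ contracts, and there $\BB$ gains a definite amount. This is carried out in Section \ref{s:mono}.

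For $q=4$ we use the three statements below. The first two are proved in Section \ref{s:expand} and the third in Section \ref{s:large}. All concern the symmetric model with $\la\in(-\frac13,0)$.

\begin{prop}\label{prop:trial}
There are laws $\nu_x\in\PP$, defined for small $x>0$, with
\[
\BB_{\dks}(\nu_x)=-\tfrac38\,b(\la)\,x^4+\tfrac3{10}\,c(\la)\,x^5+O(x^6).
\]
For each $d>\dks$, we have $\BB_d(\nu_x)>0$ when $x$ is small.
\end{prop}

\begin{prop}\label{prop:isolated}
Let $\la_0\in(-\frac13,0]$ satisfy $b(\la_0)>0$. Then no sequence of nontrivial fixed points at $d=\la^{-2}$, with $\la\to\la_0$, converges to $\delta_0$.
\end{prop}

\begin{prop}\label{prop:large}
If $|\la|$ is small enough, then $\Fix(\dks)=\{\delta_0\}$.
\end{prop}

At $\la^\star$ the quartic term vanishes and the quintic term makes $\BB$ positive. As $\la$ increases to $0$, the nontrivial maximum of $\BB_{\dks}$ must disappear. It cannot merge with $\delta_0$, so it must first become a local maximum of negative height. Such a maximum gives reconstruction but not detection.

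\medskip
\noindent\textbf{Notations.} We write $y(\nu)=\int|m|^2\dd\nu$ and $M_k(\nu)=\int m^{\otimes k}\dd\nu$. Constants $C$ may depend on $\pi,\psi$, the law of $\theta$ and an upper bound for $d$, except where stated otherwise.

\section{Monotonicity of the Bethe functional}\label{s:mono}

\subsection{Basic identities}

For $\xi_1,\dots,\xi_k\in\Delta$, let $Z_k=\sum_i\pi_i\prod_{j\le k}(1+\xi_j(i))$. With $z=\ip{\xi_1\star\dots\star\xi_k}{\xi_{k+1}}$ we have $Z_{k+1}=Z_k(1+z)$, and therefore
\begin{equation}\label{eq:chain}
Z_{k+1}\log Z_{k+1}=(1+z)Z_k\log Z_k+Z_kh(z).
\end{equation}
Let $\Psi_\tau(\nu)=\E[Z_k\log Z_k]$, where $k\sim\Poi(\tau)$ and the $\xi_j$ are i.i.d.\ with law $K\nu$.

\begin{lemma}\label{lem:gradient}
We have $\BB_d(\nu)=\vartheta^{-1}\E\Psi_{d\theta}(\nu)-\frac d2J(\nu,\nu)$. For $\nu_r=(1-r)\nu_0+r\nu_1$,
\begin{equation}\label{eq:gradient}
\partial_r\BB_d(\nu_r)=d\,J(\TT_d\nu_r-\nu_r,\ \nu_1-\nu_0).
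\end{equation}
\end{lemma}

\begin{proof}
Let $\xi_1,\dots,\xi_k\sim K\nu$ and $\xi_{k+1}\sim K\nu'$ be independent. By \eqref{eq:chain},
\[
\E[Z_{k+1}\log Z_{k+1}]=\E[Z_k\log Z_k]+J((K\nu)^{\star k},\nu').
\]
Taking $\nu'=\nu$ gives $\partial_\tau\Psi_\tau(\nu)=J(\ee_\tau(K\nu),\nu)$. So the integral in \eqref{eq:bethe} equals $\E[\Psi_{dW}(\nu)/W]=\vartheta^{-1}\E\Psi_{d\theta}(\nu)$.

Since $Z_{k+1}$ is symmetric in its arguments, the same identity gives $\partial_r\Psi_\tau(\nu_r)=\tau J(\ee_\tau(K\nu_r),\nu_1-\nu_0)$. Put $\tau=dW$, divide by $W$ and average.
\end{proof}

The next lemma is a form of the variational principle of M\'ezard and Montanari \cite{MM}.

\begin{lemma}\label{lem:max}
In the symmetric model with $\la<0$ and $d>0$, every local maximizer of $\BB_d$ on $\PP$ is a fixed point.
\end{lemma}

\begin{proof}
Here $Km=\la m$ and $|\la\ip m\xi|\le1$. For $|\la z|\le1$ we have
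\begin{equation}\label{eq:series}
h(\la z)=\la z+\sum_{k\ge2}\frac{|\la|^kz^k}{k(k-1)}.
\end{equation}
Hence
\[
J(\nu'-\nu,\nu'-\nu)=\sum_{k\ge2}\frac{|\la|^k}{k(k-1)}\,|M_k(\nu')-M_k(\nu)|^2,
\]
which is positive for $\nu'\ne\nu$. By \eqref{eq:gradient}, if $\TT_d\nu\neq\nu$ then $\BB_d$ has positive derivative at $\nu$ in the direction of $\TT_d\nu$.
\end{proof}

Below the KS bound the trivial fixed point is locally attracting. We need this familiar fact in a form that allows hard constraints.

\begin{lemma}\label{lem:contract}
For all $\nu\in\PP$, we have $y(K\TT_d\nu)\le d\la^2\,y(K\nu)+C\,y(K\nu)^{3/2}$.
\end{lemma}

\begin{proof}
Put $z=\ip m\xi$ and $\Sigma_m\xi=(1+m)(\xi-z)$, which is linear in $\xi$. Then
\begin{equation}\label{eq:increment}
m\star\xi=m+\frac{\Sigma_m\xi}{1+z}.
\end{equation}
It follows that $y(\nu\star\nu')=y(\nu)+\iint R\,\dd\nu\,\dd\nu'$, where $R=(1+z)|m\star\xi-m|^2$.

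If $|z|\le\frac12$, then $R=|\Sigma_m\xi|^2/(1+z)\le(1+C|m|)|\xi|^2$. Otherwise $|m|$ and $|\xi|$ are bounded below, and the same bound holds because $R$ is bounded. Thus
\[
y(\nu\star\nu')\le y(\nu)+\big(1+C\sqrt{y(\nu)}\big)\,y(\nu').
\]
By induction, first $y(\nu^{\star k})\le Cky(\nu)$, and then $y(\nu^{\star k})\le ky(\nu)+C(ky(\nu))^{3/2}$. Apply this to $K\nu$, average over $k$, and use that $K$ has norm $|\la|$.
\end{proof}

\subsection{Ordered differences and the proof of Proposition \ref{prop:descent}}

\begin{lemma}\label{lem:positive}
If $\nu'\preceq\nu$ and $\mu'\preceq\mu$, then $\Lambda(\nu-\nu',\mu-\mu')\ge0$. If also $\nu'\ne\nu$, then $\Lambda(\nu-\nu',\nu-\nu')>0$.
\end{lemma}

\begin{proof}
Let $(m_0,m_1)$ be a martingale coupling of $(\nu',\nu)$, and let $(\xi_0,\xi_1)$ be an independent martingale coupling of $(\mu',\mu)$. Set $z_{ij}=1+\ip{m_i}{\xi_j}\ge0$. Each $z_{ij}$ is a conditional expectation of $z_{11}$, so $\E[z_{ij}\log z_{ij}]=\E[z_{11}\log z_{ij}]$. Therefore
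\[
\Lambda(\nu-\nu',\mu-\mu')=\E\Big[z_{11}\log\frac{z_{11}}{\tilde z}\Big],\qquad \tilde z=\frac{z_{10}z_{01}}{z_{00}}\one(z_{00}>0).
\]
Given $(m_0,\xi_0)$, the variables $z_{10}$ and $z_{01}$ are independent with mean $z_{00}$. Hence $\E\tilde z=1=\E z_{11}$, and the right side is a relative entropy. This proves the first claim.

If it vanishes, then $z_{11}z_{00}=z_{10}z_{01}$ almost surely, and by continuity on the whole support. When the two couplings have the same law, we may evaluate this identity at $(\xi_0,\xi_1)=(m_0,m_1)$. It then says that equality holds in the Cauchy--Schwarz inequality for $1+m_0$ and $1+m_1$. Both functions have mean one, so $m_0=m_1$, and $\nu'=\nu$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:descent}]
Let $\nu_0=\nu$, $\nu_1=\TT_d\nu$ and $\nu_r=(1-r)\nu_0+r\nu_1$, so that $\nu_r\preceq\nu_0$. We have
\[
\nu_r-\TT_d\nu_r=(1-r)(\nu_0-\nu_1)+\sum_kp_k\big[(K\nu_0)^{\star k}-(K\nu_r)^{\star k}\big].
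\]
Every term is a nonnegative multiple of a difference of ordered laws. Insert this in \eqref{eq:gradient} and use Lemma \ref{lem:positive} to discard all terms except $k=1$. We obtain
\[
\partial_r\BB_d(\nu_r)=d\,\Lambda(\nu_r-\TT_d\nu_r,\ K\nu_0-K\nu_1)\ge d\,p_1r\,\Lambda(K\nu_0-K\nu_1,\ K\nu_0-K\nu_1).
\]
Since $p_1>0$, both claims follow from Lemma \ref{lem:positive}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:strict}}

\begin{proof}[Proof of Theorem \ref{thm:strict}]
For $d<\drec$ the only fixed point is $\delta_0$. So Proposition \ref{prop:sbm}(a) gives $\drec\le\ddet$.

Now suppose that $d_0:=\drec<\dks$. Note that $d_0\ge1$, since the tree is finite for $d<1$. Fix $\bar d\in(d_0,\dks)$. By Lemma \ref{lem:contract} there is $r>0$ such that
\begin{equation}\label{eq:barrier}
d\le\bar d\ \text{ and }\ 0<y(K\nu)\le r\quad\Longrightarrow\quad y(K\TT_d\nu)<y(K\nu).
\end{equation}
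A fixed point with $K\nu=\delta_0$ is trivial. Hence every nontrivial fixed point at $d\le\bar d$ has $y(K\nu)>r$.

We claim that $\BB_{d_0}(\nu)<0$ for every nontrivial $\nu\in\Fix(d_0)$. Let $d<d_0$. Then $\TT_d\nu\preceq\nu$, so the laws $\TT_d^k\nu$ decrease. They converge to $\delta_0$ because there is nonreconstruction at $d$. Let $\mu_d$ be the last of them with $y(K\mu_d)\ge r$. By Proposition \ref{prop:descent},
\[
\BB_d(\nu)\le\BB_d(\mu_d),\qquad \BB_d(\TT_d\mu_d)\le\BB_d(\delta_0)=0 .
\]
Let $\mu$ be a limit point of $\mu_d$ as $d\uparrow d_0$. Then $\TT_{d_0}\mu\preceq\mu$ and $y(K\TT_{d_0}\mu)\le r\le y(K\mu)$. By \eqref{eq:barrier} these cannot both be equalities, so $K\TT_{d_0}\mu\ne K\mu$. The strict part of Proposition \ref{prop:descent} now gives
\[
\BB_{d_0}(\nu)\le\BB_{d_0}(\mu)<\BB_{d_0}(\TT_{d_0}\mu)\le0,
\]
as claimed.

Suppose that $\ddet=d_0$. By Proposition \ref{prop:sbm}(a), every $d\in(d_0,\bar d)$ has a fixed point with $\BB_d>0$. A limit point of these as $d\downarrow d_0$ is some $\nu\in\Fix(d_0)$ with $y(K\nu)\ge r$ and $\BB_{d_0}(\nu)\ge0$. This contradicts the claim.
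\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:potts}]
Let $d=\la^{-2}$. For Poisson offspring $d^\star=(18+\sqrt{226})^2/49$, so $d<d^\star$ in the case $q=4$. In all the stated cases, \cite[Theorem 1.13]{MSS} gives reconstruction on the $\Poi(d)$ tree at eigenvalue $p\la$, for some $p\in(0,1)$.

By convexity, the law of $p\la m$ is $\preceq pK\nu+(1-p)\delta_0$. Also $\ee_d(pK\nu+(1-p)\delta_0)=\ee_{pd}(K\nu)$. So the recursion with parameters $(pd,\la)$ dominates the one with parameters $(d,p\la)$. Hence $\drec\le p\,\dks$, and Theorem \ref{thm:strict} applies.
\end{proof}

\section{Fifth order expansion for four communities}\label{s:expand}

In this section the model is symmetric with $q=4$. We fix $\la_-\in(-\frac13,0)$ and take $\la\in[\la_-,0)$. Implicit constants depend on $\la_-$, the law of $W$ and an upper bound for $d\la^2$, but not otherwise on $\la$ or $d$.

\subsection{The expansion scheme}

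The convex set $\la_-\Delta$ contains $\la\Delta$ and lies in the interior of $\Delta$. By a \emph{perturbation} we mean a Schwartz distribution supported in $\la_-\Delta$ that annihilates affine functions. We call it $O(\eps)$ if its value on every $f$ is $O(\eps\|f\|_{C^6})$.

The kernels defining multiple $\star$-products and $\Lambda$ are smooth when all arguments but at most one lie in $\la_-\Delta$. So these operations extend multilinearly to perturbations. On smooth test functions, their orders of magnitude multiply.

Given $\nu\in\PP$, put
\[
x=y(\nu)/3,\qquad a=d(K\nu-\delta_0).
\]
Then $a$ is a perturbation of size $O(x)$, with moments $d\la^kM_k(\nu)$ for $k\geq2$. The $j$th derivative of $\ee_{\tau d}(K\nu)$ in $\tau$ is $\ee_{\tau d}(K\nu)\star a^{\star j}$. On smooth functions this is $O(x^j)$, uniformly in $\tau\geq0$. Taylor's formula therefore gives, for smooth $f$ and $\tau\in[0,1]$,
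\begin{equation}\label{eq:taylorT}
(\TT_{\tau d}\nu)(f)=\sum_{j<N}\frac{\beta_j\tau^j}{j!}\,a^{\star j}(f)+O(x^N).
\end{equation}
The error is proportional to a norm of finitely many derivatives of $f$.

For perturbations $a_1,\dots,a_{j+1}$ define
\[
V(a_1,\dots,a_{j+1})=\Lambda(a_1\star\dots\star a_j,\ a_{j+1}).
\]
By \eqref{eq:chain}, this equals $(a_1\otimes\dots\otimes a_{j+1})(Z_{j+1}\log Z_{j+1})$. In particular $V$ is symmetric.

We have $d\,J(\cdot,\nu)=\Lambda(\cdot,a)$, which is integration against a function whose derivatives are all $O(x)$. Inserting \eqref{eq:taylorT} in \eqref{eq:bethe} gives
\begin{equation}\label{eq:taylorB}
\BB_d(\nu)=\frac12\Lambda(a-\nu,a)+\frac{\beta_2}6V(a,a,a)+\frac{\beta_3}{24}V(a,a,a,a)+\frac{\beta_4}{120}V(a,a,a,a,a)+O(x^6).
\end{equation}

\subsection{The coefficients}

Identify $[4]$ with the Klein group, and use its three nontrivial characters as an orthonormal basis of $H$. In these coordinates write $m=(m_1,m_2,m_3)$. The pointwise product becomes $m\xi=\ip m\xi+L_m\xi$, where
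\[
L_m=\begin{pmatrix}0&m_3&m_2\\ m_3&0&m_1\\ m_2&m_1&0\end{pmatrix},\qquad\text{and so}\qquad \Sigma_m=I+L_m-mm^\top .
\]
Let $\mathbf T_{ijk}=\one(i,j,k\text{ distinct})$ and $\mathbf U_{ijkl}=\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$. Then $|\mathbf T|^2=6$ and $|\mathbf U|^2=45$. We use three perturbations, each with a single nonzero moment:
\[
\sg_Q(f)=\tfrac12\ip Q{\nabla^2f(0)},\qquad \su(f)=\tfrac16\ip{\mathbf T}{\nabla^3f(0)},\qquad \sw(f)=\tfrac1{24}\ip{\mathbf U}{\nabla^4f(0)}.
\]
Write $\sg=\sg_I$.

\begin{lemma}\label{lem:square}
The distribution $\sg_Q^{\star2}$ involves only derivatives of order at most four at $0$, and $\sg^{\star2}=6\su+2\sw$. For positive semidefinite $Q$,
\[
\Phi(Q):=\sg_Q^{\star2}\big(\ip m{Qm}\big)\le0,
\]
with equality only if $Q$ is a multiple of $I$.
\end{lemma}

\begin{proof}
Let $f$ be a homogeneous polynomial of degree $k$, identified with a symmetric $k$-linear form. With $z=\ip m\xi$,
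\[
(1+z)f(m\star\xi)=(1+z)^{1-k}f(m+\xi+L_m\xi).
\]
Only the part of degree two in each of $m$ and $\xi$ contributes to $\sg_Q^{\star2}(f)$. For $k=2,3,4$ this part is, respectively,
\[
f(L_m\xi,L_m\xi)-2zf(m,\xi),\qquad 6f(m,\xi,L_m\xi),\qquad 6f(m,m,\xi,\xi),
\]
and for other $k$ it vanishes. Replacing $m^{\otimes2}$ and $\xi^{\otimes2}$ by $I$ gives $0$, $6\su(f)$ and $2\sw(f)$.

Replacing them by $Q$ in the case $k=2$ gives $\Phi(Q)=6\per Q-2\tr Q^3$, where $\per$ is the permanent. Writing $q_i=Q_{ii}$,
\[
\tfrac12\Phi(Q)=3q_1q_2q_3-q_1^3-q_2^3-q_3^3+3\sum_{\rm cyc}(q_1-q_2-q_3)Q_{23}^2 .
\]
If no coefficient in the cyclic sum is positive, the claim follows from the AM--GM inequality. Otherwise, say $q_1>p:=q_2+q_3$. The other two coefficients are then negative. Using $Q_{23}^2\le q_2q_3\le p^2/4$,
\[
\tfrac12\Phi(Q)\le6q_1q_2q_3-q_1^3-p^3\le\tfrac32q_1p^2-q_1^3-p^3<0 .
\]
The last step uses $q_1^3+p^3\ge3\cdot4^{-1/3}q_1p^2$.
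\end{proof}

\begin{lemma}\label{lem:V}
We have
\begin{gather*}
V(\sg,\sg,\sg)=0,\qquad V(\sg,\sg,\su)=-6,\qquad V(\sg,\sg,\sw)=\tfrac{15}2,\\
V(\sg,\su,\su)=3,\qquad V(\sg,\su,\sw)=12,\qquad V(\sg,\sw,\sw)=-18,\\
V(\sg,\sg,\sg,\sg)=-21,\quad V(\sg,\sg,\sg,\su)=42,\quad V(\sg,\sg,\sg,\sw)=36,\quad V(\sg,\sg,\sg,\sg,\sg)=324.
\end{gather*}
\end{lemma}

\begin{proof}
Let $P_2=|m|^2$, $P_3=m_1m_2m_3$ and $P_4=\sum_{i<j}m_i^2m_j^2$. From $h(z)=z+\frac{z^2}2-\frac{z^3}6+\frac{z^4}{12}+\cdots$ we get
\begin{equation}\label{eq:pairing}
\Lambda(\gamma,\sg)=\tfrac12\gamma(P_2),\qquad\Lambda(\gamma,\su)=-\gamma(P_3),\qquad\Lambda(\gamma,\sw)=\tfrac14\gamma(P_2^2).
\end{equation}
By \eqref{eq:increment}, $(\gamma\star\sg)(f)=\gamma(\GG f)$, where $\GG f=\frac12\tr(\Sigma_m^2\nabla^2f)$. We have
\[
\nabla^2P_3=L_m,\qquad \tr L_m^2=2P_2,\qquad \tr L_m^3=\ip m{L_mm}=6P_3,\qquad |L_mm|^2=4P_4.
\]
These give
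\begin{align*}
\GG P_2&=3-12P_3+P_2^2,\\
\GG P_3&=2P_2-3P_3-4P_4+O(|m|^5),\\
\GG P_2^2&=2P_2\,\GG P_2+4|\Sigma_mm|^2=10P_2+48P_3+16P_4-8P_2^2+O(|m|^5).
\end{align*}
Now $\su(P_3)=1$, $\sw(P_2^2)=15$, $\sw(P_4)=3$ and $\sg^{\star2}=6\su+2\sw$. We obtain the following values.
\[
\begin{array}{c|rrrr}
 &\sg^{\star2}&\su\star\sg&\sw\star\sg&\sg^{\star3}\\\hline
P_2&0&-12&15&-42\\
P_3&6&-3&-12&-42\\
P_2^2&30&48&-72&144
\end{array}
\]
Finally $\sg^{\star4}(P_2)=12\cdot42+144=648$. The lemma follows from \eqref{eq:pairing}.
\end{proof}

For the rest of the section put
\[
\alpha=3\beta_2s,\qquad \omega=\beta_2t .
\]

\subsection{Proof of Proposition \ref{prop:trial}}

Let $X$ be a bounded, rotation invariant vector in $\R^3$ with $\E|X|^2=3$ and $\E|X|^4=15\beta_2/(1-\la^2)$. It exists because the last number exceeds $9$. Tilt its law by the density $1+\kappa\sqrt x\,X_1X_2X_3$, and let $\nu_x$ be the resulting law of $\sqrt x\,X$.

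The tilt changes neither the mean nor the even moments. So $\nu_x\in\PP$ for small $x$, and for a suitable constant $\kappa$,
\[
M_2=xI,\qquad M_3=\frac{\alpha}{\la}x^2\,\mathbf T,\qquad M_4=\frac{\omega}{\la^2}x^2\,\mathbf U,\qquad M_5=O(x^3).
\]
Also $|m|=O(\sqrt x)$ on the support of $\nu_x$.

The first term of \eqref{eq:taylorB} is
\[
\frac12\Lambda(a-\nu_x,a)=\frac12\sum_{k\ge2}\frac{(-1)^k}{k(k-1)}\,d\la^k(d\la^k-1)|M_k|^2 .
\]
If $d\la^2>1$, its $k=2$ term is positive and of order $x^2$. Everything else in \eqref{eq:taylorB} is $O(x^3)$, which proves the last claim of the proposition. If $d\la^2=1$, then
\[
\tfrac12\Lambda(a-\nu_x,a)=\beta_2^2\big(\tfrac92s-\tfrac{15}8t\big)x^4+O(x^6).
\]

In this case $a=x\sg+x^2(\alpha\su+\omega\sw)+\mathsf r$, where $\mathsf r=O(x^3)$ annihilates polynomials of degree at most four. By Lemma \ref{lem:square}, $\xi\mapsto\sg^{\star2}(h(\ip\cdot\xi))$ is such a polynomial. Hence $V(\sg,\sg,\mathsf r)=0$, and $\mathsf r$ contributes $O(x^6)$ to the remaining terms. Lemma \ref{lem:V} gives, up to $O(x^6)$,
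\begin{align*}
\tfrac{\beta_2}6V(a,a,a)&=\beta_2\big(-3\alpha+\tfrac{15}4\omega\big)x^4+\tfrac{\beta_2}2\big(3\alpha^2+24\alpha\omega-18\omega^2\big)x^5,\\
\tfrac{\beta_3}{24}V(a,a,a,a)&=-\tfrac78\beta_3x^4+\beta_3(7\alpha+6\omega)x^5,\\
\tfrac{\beta_4}{120}V(a,a,a,a,a)&=\tfrac{27}{10}\beta_4x^5 .
\end{align*}
The coefficient of $x^4$ in the total is $-\frac78\beta_3-\beta_2^2(\frac92s-\frac{15}8t)=-\frac38b$. The coefficient of $x^5$ is
\[
\tfrac{27}{10}\beta_4+\beta_2\beta_3(21s+6t)+\beta_2^3\big(\tfrac{27}2s^2+36st-9t^2\big)=\tfrac3{10}c .
\]
This proves the proposition. \qed

\subsection{Proof of Proposition \ref{prop:isolated}}

For laws invariant under permutations of the labels, this is essentially the third order analysis of \cite{RSZ,MSS}. We must also exclude fixed points without that symmetry.

Suppose that such a sequence $\nu$ exists, and let $Q=M_2(\nu)$. Let $f$ be a homogeneous polynomial of degree $k\ge3$, so that $a(f)=\la^{k-2}\nu(f)$. Equation \eqref{eq:taylorT} with $N=2$ gives $\nu(f)=O(x^2)$. By Taylor's formula, $a=\sg_Q+O(x^2)$. Then \eqref{eq:taylorT} with $N=3$ gives
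\begin{equation}\label{eq:slave}
(1-\la^{k-2})\,\nu(f)=\tfrac{\beta_2}2\,\sg_Q^{\star2}(f)+O(x^3).
\end{equation}
In particular, $M_5$ and $M_6$ are $O(x^3)$.

Next take $f_Q(m)=\ip m{Qm}$. Its derivatives are $O(x)$, and $a(f_Q)=\nu(f_Q)$. So \eqref{eq:taylorT} with $N=4$ gives
\begin{equation}\label{eq:balance}
\tfrac{\beta_2}2\,a^{\star2}(f_Q)+\tfrac{\beta_3}6\,a^{\star3}(f_Q)=O(x^5).
\end{equation}
Hence $\Phi(Q)=O(x^4)$. Since $\Phi$ is cubic and $\tr Q=3x$, Lemma \ref{lem:square} forces $Q=xI+o(x)$. By \eqref{eq:slave} with $k=3,4$,
\[
a=\sg_Q+x^2(\alpha\su+\omega\sw)+o(x^2).
\]
Substitute this in \eqref{eq:balance} and use the first row of the table. The left side becomes
\[
\tfrac{\beta_2}2\Phi(Q)+\beta_2(-12\alpha+15\omega)x^4-7\beta_3x^4+o(x^4)=\tfrac{\beta_2}2\Phi(Q)-3b(\la_0)x^4+o(x^4).
\]
As $\Phi(Q)\le0$ and $b(\la_0)>0$, this is not $O(x^5)$, a contradiction. \qed

\section{Large degrees and the phase diagram}\label{s:large}

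For $r\ge0$, let $N\in\R^4$ be Gaussian with
\[
\E N_j=\tfrac43r\big(4\delta_{1j}-\tfrac52\big),\qquad \Cov(N_j,N_l)=\tfrac43r(4\delta_{jl}-1).
\]
Put $g_4(r)=\E[e^{N_1}/\sum_je^{N_j}]-\frac14$. By \cite[Lemma 5.6]{MSS}, $g_4(r)<r$ for $0<r\le\frac34$. Since $g_4<\frac34$, the inequality holds for all $r>0$.

\begin{proof}[Proof of Proposition \ref{prop:large}]
Suppose that the largest fixed point $\nu$ at $d=\la^{-2}$ is nontrivial along a sequence $\la\to0$. It is invariant under permutations of the labels, so $M_2(\nu)=xI$. Since $b(0)>0$, Proposition \ref{prop:isolated} lets us assume $x\to x_0>0$.

Under $\TT_d\nu=\nu$, the posterior probability of the true label has mean $\frac14+\frac34x$. Given $W$ and root label $1$, the log-likelihood vector is $\sum\log(1+\xi)$. The sum runs over a Poisson process of intensity $dW(1+\xi(1))\,K\nu(\dd\xi)$. Its jumps are $O(|\la|)$, and $d\int\xi(j)\xi(l)\,K\nu(\dd\xi)=x(4\delta_{jl}-1)$.

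So the vector converges in law to $N$ with $r=\frac34Wx_0$. Hence $\frac34x_0=\E g_4(\frac34Wx_0)<\frac34x_0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tree}]
By Proposition \ref{prop:trial}, some $\nu_x$ has $\BB(\nu_x)>0$ at $(\la^\star,d^\star)$. By continuity, $\max\BB>0$ for all $(\la,d)$ in a neighborhood of this point. By Lemma \ref{lem:max}, a maximizer is then a nontrivial fixed point. So there is reconstruction throughout the neighborhood.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:four}]
Write $F_\la(d)=\max\BB_d$, which is jointly continuous. Propositions \ref{prop:sbm}(b) and \ref{prop:trial} show that $\ddet\le\dks$, with equality exactly when $F_\la(\dks)=0$.

We have just seen that $F_\la(\dks)>0$ for $\la$ in some interval $[\la^\star,\la_1)$. Together with Theorem \ref{thm:strict} this proves (i). Proposition \ref{prop:large} gives $\drec\geq\dks$ for small $|\la|$, which proves (iii).

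For (ii), let $\mathcal A$ be the set of $\la\in(\la^\star,0)$ for which $\BB_{\dks}$ has a maximizer other than $\delta_0$, and let $\la_2=\sup\mathcal A$. Maximizers are fixed points, so $\la_1\le\la_2<0$ by Proposition \ref{prop:large}. Since $b(\la_2)>0$, Proposition \ref{prop:isolated} and compactness give $\la_2\in\mathcal A$. For $\la>\la_2$ we have $F_\la(\dks)=0$, and hence $\ddet=\dks$. By continuity also $F_{\la_2}(d_2)=0$, where $d_2=\la_2^{-2}$.

Put $j_\la(\nu)=\frac12J(\nu,\nu)$. This is continuous, and by \eqref{eq:series} it is positive for $\nu\ne\delta_0$. By Proposition \ref{prop:isolated} there is $r>0$ such that every nontrivial fixed point at $(\la_2,d_2)$ has $j_{\la_2}>r$.

\emph{Reconstruction.} At $(\la_2,d_2)$, the maximum of $\BB$ on the compact set $\{j_{\la_2}\ge r\}$ is $0$. Its maximum on $\{j_{\la_2}=r\}$ is negative, because that set contains no fixed point. So for all nearby $(\la,d)$, the maximum on the first set is attained in $\{j_{\la_2}>r\}$. It is a local maximum on $\PP$, and hence a nontrivial fixed point. Thus $\drec<\dks$ for $\la$ near $\la_2$.

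\emph{The second transition.} By \eqref{eq:bethe}, $\partial_d\BB_d(\nu)=j_\la(\nu)$ at a fixed point. Since $F_\la$ is convex and $\BB_d(\nu)\le F_\la(d)$, each maximizer $\nu$ provides a subgradient $j_\la(\nu)$ of $F_\la$. Taking limits along points of differentiability, each one-sided derivative of $F_\la$ equals $j_\la(\nu)$ for some maximizer $\nu$. In particular $F_\la'(\dks)=0$ for $\la>\la_2$.

By compactness there is $\delta>0$ such that, for $\la$ near $\la_2$ and $d\in[\dks,\dks+\delta]$, no fixed point has $j_\la=r$. The nontrivial maximizer at $(\la_2,d_2)$ gives $F_{\la_2}(d_2+\delta)>r\delta$. So $F_\la(\dks+\delta)>r\delta$ for $\la$ near $\la_2$.

For $\la$ slightly above $\la_2$, the monotone function $F_\la'$ therefore rises from $0$ to above $r$ on $(\dks,\dks+\delta)$, without taking the value $r$. It must jump in this interval. Choosing $\la_3$ close to $\la_2$ and $\la_4$ close to $0$ completes the proof.
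\end{proof}

\section{The cavity argument for the block model}\label{s:sbm}

In this section we prove Proposition \ref{prop:sbm}. The scheme is that of \cite{CKPZ}: we pin a few labels \cite{Mon}, add one vertex \cite{ASS}, and interpolate.

\begin{lemma}\label{lem:twopoint}
Detection is impossible if and only if $\P(\sigma_1=i,\sigma_2=j\mid G)\to\pi_i\pi_j$ in probability for all $i,j$.
\end{lemma}

\begin{proof}
If the convergence holds, the average in the definition of detection has second moment $o(1)$.

Conversely, suppose detection is impossible, and let $\hat\sigma$ be a sample from the posterior. Then the empirical law of $(\hat\sigma_u,\sigma_u)$ tends to $\pi\otimes\pi$. By exchangeability,
\[
\E\big[\P(\sigma_1=i,\sigma_2=j\mid G)^2\big]=\P(\hat\sigma_1=\sigma_1=i,\ \hat\sigma_2=\sigma_2=j)\to\pi_i^2\pi_j^2 .
\]
The conditional probability has mean $\pi_i\pi_j$, so its variance tends to zero.
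\end{proof}

\subsection{Pinning}

Fix $\eps\in[0,1)$ and draw $\eta$ uniformly from $[0,\eps]$. Reveal each label independently with probability $\eta$, and let $Y$ consist of $\eta$ and the revealed labels. Write $\E_*$ and $\Cov_*$ for posterior expectation and covariance given $(G,Y)$. Set
\[
m_u=\E_*\phi_{\sigma_u},\qquad w_u=\frac{\theta_u}{\sum_v\theta_v},\qquad\mu_n=\sum_uw_u\delta_{m_u}.
\]
Let $D_n^\eps(d)$ be the conditional relative entropy of the edges, given the weights and $Y$, with respect to the null model. The difference $D_n^\eps-D_n^0$ is the mutual information of $G$ and $Y$, so
\begin{equation}\label{eq:pincost}
n\vartheta F_n\le D_n^\eps\le n\vartheta F_n+n\eps\log q.
\end{equation}

Regard $d$ as time, with edges arriving as Poisson processes. Given the past, the edge $uv$ arrives at $1+\rho_{uv}$ times its null rate, where $\rho_{uv}=\E_*\psi(\sigma_u,\sigma_v)-1$. It contributes relative entropy at $h(\rho_{uv})-\rho_{uv}$ times its null rate. Since $\rho_{uv}$ has mean zero given the weights,
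\begin{equation}\label{eq:deriv}
(D_n^\eps)'(d)=\frac{n-1}{2\vartheta}\,\E\big[\theta_1\theta_2h(\rho_{12})\big].
\end{equation}
By Jensen's inequality this is nonnegative and nondecreasing in $d$. Thus $D_n^\eps$ and $F_n$ are convex and nondecreasing.

\begin{lemma}\label{lem:pin}
Fix $\eps>0$, and let $d$ depend on $n$ arbitrarily. Then $\Cov_*(\one(\sigma_1=i),\one(\sigma_2=j))\to0$ in probability. Moreover, there are $\kappa_n=\kappa_n(G,Y)\to0$ in probability such that for every $i$ and every function $A$ of the labels,
\begin{equation}\label{eq:decouple}
\sum_vw_v\big|\Cov_*(A,\one(\sigma_v=i))\big|\le\kappa_n\|A\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
Let $Y^S$ be the revealed labels outside $S$. For fixed $\eta$, the conditional entropy of $\sigma_1$ given $(G,Y^{\{1\}})$ lies in $[0,\log q]$. Its derivative in $\eta$ is $-(n-1)I(\sigma_1;\sigma_2\mid G,Y^{\{1,2\}})$. So the average of this mutual information over $\eta$ is at most $\log q/(\eps(n-1))$. The covariance vanishes if either label is revealed, and the first claim follows from Pinsker's inequality.

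For suitable signs $s_v$, the left side of \eqref{eq:decouple} equals $\Cov_*(A,\sum_vs_vw_v\one(\sigma_v=i))$. By the Cauchy--Schwarz inequality we may take
\[
\kappa_n^2=\sum_i\sum_{u,v}w_uw_v\big|\Cov_*(\one(\sigma_u=i),\one(\sigma_v=i))\big|.
\]
This tends to zero by the first claim and the moment assumption on $\theta$.
\end{proof}

In particular $\rho_{12}-\ip{m_1}{Km_2}\to0$ in probability. For $\eps>0$, \eqref{eq:deriv} becomes
\begin{equation}\label{eq:derivJ}
\frac1n(D_n^\eps)'(d)=\frac\vartheta2\,\E J(\mu_n,\mu_n)+o(1).
\end{equation}

\subsection{Adding a vertex}

Consider the pinned model with parameter $d$ on the vertices $0,1,\dots,n$, with empirical law $\mu_{n+1}$. Its restriction to $[n]$ is the pinned model with parameter $d_n=dn/(n+1)$. Let $\mu_n^-$ be the empirical law of the restriction.

\begin{lemma}\label{lem:cavity}
Let $\eps>0$, and suppose that $(\mu_n^-,\eta)$ converges in law to $(\mu,\eta)$ along a subsequence. Then $(\mu_{n+1},\eta)$ has the same limit. Almost surely $\mu\in\PP$ and
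\begin{equation}\label{eq:fixeta}
\mu=(1-\eta)\TT_d\mu+\eta\,\nu_{\max}.
\end{equation}
Along the subsequence, $\limsup\,[D_{n+1}^\eps(d)-D_n^\eps(d_n)]\le\E\Psi_{d\theta}(\mu)+C\eps$.
\end{lemma}

\begin{proof}
In this proof $\E_*$, $w_v$ and $m_v$ for $v\geq1$ refer to the restriction. The mean of $\mu_n^-$ is $\E_*\sum_vw_v\phi_{\sigma_v}$, which tends to $0$. So $\mu\in\PP$.

Condition on $\theta_0$. In the null model, vertex $0$ has a Poisson number $k$ of edges, with mean tending to $d\theta_0$. Their endpoints $v_1,\dots,v_k$ are i.i.d.\ with law $w$. Given all labels, with $\sigma_0=i$, the true law of these edges has density
\[
A_i=e^{-\zeta_i}\prod_{j\le k}\psi(i,\sigma_{v_j}),\qquad \zeta_i=\frac{d\theta_0}{(n+1)\vartheta}\sum_{v\geq1}\theta_v\big(\psi(i,\sigma_v)-1\big).
\]
By the law of large numbers, $\zeta_i\to0$ in probability. On the event $\sum_{v\geq1}\theta_v\le2n\vartheta$, whose probability tends to one, $\zeta_i$ is bounded and $A_i\le C(\theta_0)^{k+1}$. Applying \eqref{eq:decouple} to one endpoint at a time gives
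\begin{equation}\label{eq:factor}
\E_*A_i-\prod_{j\le k}\big(1+Km_{v_j}(i)\big)\to0\quad\text{in probability}.
\end{equation}

Suppose $\sigma_0$ is not revealed. Given the observations on $[n]$, the new edges have density $Z=\sum_i\pi_i\E_*A_i$. The posterior of vertex $0$ is $1+m_0(i)=\E_*A_i/Z$. By \eqref{eq:factor} and dominated convergence, the conditional law of $m_0$ is $\ee_{d\theta_0}(K\mu)$ in the limit. Likewise the relative entropy of the new edges is $\Psi_{d\theta_0}(\mu)$ in the limit.

Whether or not $\sigma_0$ is revealed, convexity bounds this relative entropy by $C\theta_0\sum_{v\geq1}\theta_v/n$. This lets us discard the exceptional event and integrate over $\theta_0$. It also bounds the contribution of the revealed case by $C\eps$. The chain rule now gives the last claim of the lemma.

The new posterior of $(\sigma_v)_{v\geq1}$ is the old one reweighted by $A=\sum_i\pi_iA_i$, or by $A=A_{\sigma_0}$ if $\sigma_0$ is revealed. The variables $\|A\|_\infty$ are tight. Since $\E_*A$ is a likelihood ratio, $\P(\E_*A\le\delta)\le\delta$ for all $\delta$. By \eqref{eq:decouple}, the $w$-average change in $m_v$ is at most $C\kappa_n\|A\|_\infty/\E_*A$, which tends to $0$ in probability. So the distance between $\mu_{n+1}$ and $\mu_n^-$ tends to $0$ in probability.

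Finally, for continuous $f$ and $g$, exchangeability gives
\[
\E\big[\theta_0f(m_0)g(\mu_{n+1},\eta)\big]=\E\Big[\frac{\sum_{v\geq0}\theta_v}{n+1}\,\mu_{n+1}(f)\,g(\mu_{n+1},\eta)\Big]\to\vartheta\,\E\big[\mu(f)g(\mu,\eta)\big].
\]
On the left we may replace $\mu_{n+1}$ by $\mu_n^-$. By the limit law of $m_0$, the left side then tends to
\[
\vartheta\,\E\big[\big((1-\eta)\TT_d\mu+\eta\nu_{\max}\big)(f)\,g(\mu,\eta)\big].
\]
As $f$ and $g$ are arbitrary, \eqref{eq:fixeta} follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sbm}}

Let $\Fix_\eps(d)$ be the set of $\mu\in\PP$ that solve \eqref{eq:fixeta} for some $\eta\le\eps$. These compact sets decrease to $\Fix(d)$ as $\eps\downarrow0$. By convexity,
\[
D_n^\eps(d)\ge D_n^\eps(d_n)+\frac d{n+1}(D_n^\eps)'(d_n).
\]
Combining this with \eqref{eq:derivJ} and Lemmas \ref{lem:gradient} and \ref{lem:cavity} gives
\[
\limsup_n\big[D_{n+1}^\eps(d)-D_n^\eps(d)\big]\le\vartheta\max_{\Fix_\eps(d)}\BB_d+C\eps .
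\]
Sum over $n$, use \eqref{eq:pincost} and let $\eps\to0$. We obtain
\begin{equation}\label{eq:upper}
\limsup_nF_n(d)\le\max_{\Fix(d)}\BB_d .
\end{equation}

\emph{Part (a).} By \eqref{eq:upper}, $F_n(d)\to0$. Fix $d'\in(0,d)$. Convexity and \eqref{eq:pincost} give $\limsup\frac1n(D_n^\eps)'(d')\le\eps\log q/(d-d')$. So every limit in law $\mu$ of $\mu_n$ at $d'$ lies in $\Fix_\eps(d')$ and satisfies $\E J(\mu,\mu)=O(\eps)$.

For a nontrivial $\nu\in\Fix(d')$, Lemma \ref{lem:positive} gives
\[
J(\nu,\nu)=\sum_kp_k\Lambda\big((K\nu)^{\star k},K\nu\big)\ge p_1\Lambda(K\nu,K\nu)>0 .
\]
By compactness, $\mu\to\delta_0$ in probability as $\eps\to0$. Hence $\lim_{\eps\to0}\limsup_n\E[\theta_1|m_1|]=0$. Since $\theta>0$, the same holds without the factor $\theta_1$.

By Lemma \ref{lem:pin}, the posterior of $(\sigma_1,\sigma_2)$ given $(G,Y)$ then tends to $\pi\otimes\pi$ in $L^1$, as $n\to\infty$ and then $\eps\to0$. By Jensen's inequality, so does the posterior given $G$. Lemma \ref{lem:twopoint} shows that detection is impossible at $d'$.

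\emph{Part (b).} Fix $\nu\in\PP$ and use no pinning. For $\tau\in[0,d]$, observe the graph with parameter $\tau$. At each vertex $u$, also observe a Poisson process on $\Delta$ of intensity
\[
(d-\tau)\,\theta_u\big(1+\la m(\sigma_u)\big)\,\nu(\dd m).
\]
Let $D(\tau)$ be the relative entropy of all these observations with respect to the case $\la=0$. Then $D(0)=n\E\Psi_{d\theta}(\nu)$ and $D(d)=n\vartheta F_n(d)$. As in \eqref{eq:deriv},
\[
D'(\tau)=\frac1{n\vartheta}\sum_{u<v}\E\big[\theta_u\theta_vh(\rho_{uv})\big]-\sum_u\E\Big[\theta_u\int h(\la\ip{m_u}m)\,\nu(\dd m)\Big],
\]
where $\rho_{uv}=\la\E_*\ip{\phi_{\sigma_u}}{\phi_{\sigma_v}}$.

Let $\sigma^1,\sigma^2,\dots$ be independent samples from the posterior, and put
\[
R_k=\frac1{n\vartheta}\sum_u\theta_u\,\phi_{\sigma_u^1}\otimes\dots\otimes\phi_{\sigma_u^k}.
\]
Expand $h$ by \eqref{eq:series}. The linear terms have mean zero, and adding the diagonal terms $u=v$ costs $O(1/n)$ after normalization. Thus
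\[
\frac{D'(\tau)}{n\vartheta}=\sum_{k\ge2}\frac{|\la|^k}{k(k-1)}\,\E\Big[\frac12|R_k|^2-\ip{R_k}{M_k(\nu)}\Big]-O(1/n)\ge-\frac12J(\nu,\nu)-O(1/n).
\]
Integrating gives $\liminf F_n(d)\ge\BB_d(\nu)$. With \eqref{eq:upper}, $F_n\to F=\max_\PP\BB_d$, which is therefore convex and nondecreasing.

If $F(d)=0$, then $\ddet\ge d$ by part (a). If detection is impossible at $d$, then $\rho_{12}\to0$ in probability by Lemma \ref{lem:twopoint}. In that case \eqref{eq:deriv} gives $F_n(d)\le dF_n'(d)\to0$. Hence $\ddet=\inf\{d:F(d)>0\}$. \qed

\end{document}
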